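\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,booktabs,cite}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\opt}{f^{\star}_{\mathcal I}}
\newcommand{\E}{\mathbb E}

\title{\LARGE\bf A Communication-Range Threshold for Failure-Resilient Multi-Robot Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robot team that must survive $\beta$ failures needs trajectories that retain task value and leave a $(\beta{+}1)$-vertex-connected communication graph. We ask how much extra communication range makes this problem approximable. Suppose each robot in $\mathbb R^d$ has at most $D$ candidate trajectories and moves at most $\Delta\ge1$ times the nominal range, and let $\Lambda=\min\{D,\Delta^{1-1/d}\}$. For fixed $d$, $\beta$ and $\varepsilon$, we give a randomized algorithm whose plan is $(\beta{+}1)$-connected at $O_d(\varepsilon^{-2}\Lambda)$ times the nominal range. Its worst-case value is at least $1-1/e-\varepsilon$ times that of the best plan that is $(\beta{+}1)$-connected at the nominal range. The running time is polynomial in the input size and singly exponential in $\Delta$. For $d\ge3$ the order of $\Lambda$ is optimal: when the range factor is at least one but below a small constant times $\Lambda$, obtaining any positive value is NP-hard, even from a connected start with a single target. The threshold does not depend on the team size, the failure budget or the curvature. In the plane we prove the matching lower bound only in terms of $D$. We also give a polynomial-time reduction to the connectivity-free problem for unrestricted $\beta$, at a somewhat larger range. Finally, for fixed $\beta$, a range factor independent of $D$ and $\Delta$ suffices when the team starts connected and each robot's candidates fill its motion ball.
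\end{abstract}

\section{Introduction}

Coverage, target tracking and information gathering ask each robot of a team to choose one trajectory so that a shared monotone submodular objective is large. If nothing else couples the robots, a fraction $1-1/e$ of the optimum can be found in polynomial time~\cite{calinescu}, and no better fraction can be guaranteed unless P${}={}$NP~\cite{feige}.

A deployed team must also tolerate failures and stay in contact. Hwang et al.~\cite{hwang} combined these requirements: maximize the value that remains after the worst $\beta$ failures, subject to $(\beta{+}1)$-vertex-connectivity of the communication graph. The bound they state for their greedy algorithm is proportional to a run-dependent quantity $\rho$ that can vanish. They ask for a geometric lower bound on $\rho$, in order to obtain an unconditional guarantee. Guarantees for connectivity-preserving coordination have been elusive even without failures~\cite{shi,survey}.

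We show that no such guarantee is possible at the nominal range, and we determine how much range it takes to get one. If the team starts connected and moves at most $\Delta$ nominal ranges, multiplying the range by $1+2\Delta$ makes the constraint vacuous. For $d\ge3$ the true requirement is of order $\min\{D,\Delta^{1-1/d}\}$. Up to constants, the problem passes at this point from admitting no approximation to admitting the ratio $1-1/e-\varepsilon$.

The exponent comes from a balance. At $R$ times the nominal range, only about one robot in $R$ along a relay chain is needed, so a planner can afford to book each robot for about $R$ alternative chains. The boundary of a robot's motion ball has room for about $(\Delta/R)^{d-1}$ separate chains to cross it. The two numbers agree when $R=\Delta^{1-1/d}$.

Our contributions are as follows.
\begin{itemize}
\item For fixed $d$, $\beta$ and $\Delta$, we obtain the ratio $1-1/e-\varepsilon$ in randomized polynomial time at range factor $O_d(\varepsilon^{-2}\min\{D,\Delta^{1-1/d}\})$ (Theorem~\ref{thm:main}). No curvature bound or connected start is needed.
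\item We prove that this order of range is necessary for any positive value when $d\ge3$, and that order $D$ is necessary in the plane when motion is unrestricted (Theorem~\ref{thm:hard} and Corollary~\ref{cor:threshold}).
\item For unrestricted $\beta$, we transfer any guarantee for the connectivity-free problem, with a loss of $1-\varepsilon$, to the best of at most $2D$ plans connected at range factor $O_d(\varepsilon^{-1}\min\{D,\Delta^{d/(d+1)}\})$ (Theorem~\ref{thm:transfer}).
\item For fixed $d$, $\beta$ and $\Delta$, a connected start and candidates that fill each motion ball, the ratio $1-1/e-\varepsilon$ needs only range factor $O_d(\varepsilon^{-2})$ (Theorem~\ref{thm:dense}). This includes the planar disc model of~\cite{hwang} when it is finely discretized.
\end{itemize}

\section{Related Work}

Table~\ref{tab} compares our results with the closest earlier ones.

\textbf{Resilient submodular maximization.} Orlin et al.~\cite{orlin} obtain $1-1/e-\varepsilon$ for a fixed number of removals under a cardinality constraint. They combine enumeration with the multi-objective algorithm of Chekuri et al.~\cite{cvz}, and our greedy stage follows that outline. Tzoumas et al.~\cite{tzoumas} and Zhou et al.~\cite{zhou} allow any number of removals, with ratios that depend on curvature or on $\beta$. These works have no communication constraint.

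\textbf{Connected submodular maximization.} For selecting a connected vertex set of bounded size, the guarantees of~\cite{kuo,cervenjak} decay with the size or radius of the solution. That model has no failures and does not tie vertices to particular robots. Shi et al.~\cite{shi} added the one-trajectory-per-robot constraint and gave a heuristic.

\textbf{Connectivity by choice of positions.} Choosing one point from each given set to minimize the connectivity radius was studied by Chambers et al.~\cite{chambers} and Biniaz et al.~\cite{biniaz}. The latter give a $3$-approximation for sets of size two. Their use of distinct representatives for small groups of nearby points is a precursor of our $O(D)$ bound. Berman et al.~\cite{berman} approximate the movement needed to become connected. None of these problems has a task objective. Our lower bound starts from the min--max path construction of Kasperski and Zieli\'nski~\cite{kz}.

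\begin{table*}[t]
\centering\small
\caption{Comparison with earlier work. Range is a multiple of the nominal range, and $\Lambda=\min\{D,\Delta^{1-1/d}\}$.}
\label{tab}
\begin{tabular}{@{}lcccl@{}}
\toprule
Work & Connectivity & Failures & Range & Guarantee\\
\midrule
Calinescu et al.~\cite{calinescu} & -- & $0$ & -- & $1-1/e$\\
Orlin et al.~\cite{orlin} & -- & fixed & -- & $1-1/e-\varepsilon$, cardinality constraint\\
Zhou et al.~\cite{zhou} & -- & any & -- & depends on curvature or $\beta$\\
Shi et al.~\cite{shi} & $1$ & $0$ & $1$ & heuristic\\
Hwang et al.~\cite{hwang} & $\beta+1$ & any & $1$ & proportional to $\rho$ (see Remark~\ref{rem:rho})\\
\textbf{Theorem~\ref{thm:main}} & $\beta+1$ & fixed & $O_d(\varepsilon^{-2}\Lambda)$ & $1-1/e-\varepsilon$, time exponential in $\Delta$\\
\textbf{Theorem~\ref{thm:hard}} & $\beta+1$ & fixed & from $1$ to $c_d\Lambda$ & none possible for $d\ge3$, unless NP${}={}$RP\\
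\bottomrule
\end{tabular}
\end{table*}

\section{Problem Formulation}

\subsection{Trajectory Model and Submodular Objective}

There are $N$ robots in $\mathbb R^d$, where $d\ge2$ is fixed. Robot $r$ starts at $x_r$ and has a set $\mathcal T_r$ of at most $D$ trajectories. These sets are disjoint, and every trajectory of $r$ ends within distance $r_{\rm move}$ of $x_r$. Several robots may occupy the same point. A \emph{plan} contains one trajectory of each robot.

The objective $f$ is a monotone submodular function on sets of trajectories, with $f(\emptyset)=0$, given by a value oracle. We write $f(X\mid Y)=f(X\cup Y)-f(Y)$.

\subsection{Communication and Failure Model}

We take the nominal range $r_c$ as the unit of length and put $\Delta=\max\{1,r_{\rm move}\}$. At range $R$, two robots are adjacent if their endpoints are at distance at most $R$. Let $k=\beta+1$. A plan is \emph{$k$-connected at range $R$} if $N>k$ and this graph stays connected after any $\beta$ or fewer robots are deleted. As in~\cite{hwang}, only endpoints matter. The worst-case value of a set $S$ of trajectories is
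\[
F(S)=\min_{B\subseteq S,\ |B|\le\beta} f(S\setminus B).
\]
The function $F$ is monotone.

\subsection{Assumptions}

Our main algorithm uses neither assumption below. The lower bound holds under the first, and Theorem~\ref{thm:dense} uses both.

\begin{assumption}[Connected start]\label{ass:start}
Every robot has a trajectory that stays at $x_r$, and the plan in which all robots stay is $k$-connected at range $1$.
\end{assumption}

\begin{assumption}[Dense candidates]\label{ass:dense}
Every point within $r_{\rm move}$ of $x_r$ is within distance $1$ of an endpoint of robot $r$.
\end{assumption}

\subsection{Formal Problem Statement}

Call a plan \emph{feasible} if it is $k$-connected at range $1$. We suppose that a feasible plan exists, and let $\opt$ be the largest value of $F$ on feasible plans.

\begin{problem}\label{prob}
Given $R\ge1$, find a plan $A$ that is $k$-connected at range $R$ and makes $F(A)/\opt$ as large as possible.
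\end{problem}

The case $R=1$ is the problem of~\cite{hwang}.

\subsection{The Failure of Approximation at Short Range}

We use the following form of a known construction.

\begin{lemma}[Kasperski and Zieli\'nski~\cite{kz}]\label{lem:kz}
Fix a power of two $g\ge2$. From a 3-CNF formula one can build, in polynomial time, a planar graph $G_0$ with vertices $a,b$ and disjoint sets of $g$ edges, called \emph{conflicts}, such that:
\begin{enumerate}
\item if the formula is satisfiable, some $a$--$b$ path has at most one edge in each conflict;
\item otherwise, every $a$--$b$ path contains a whole conflict.
\end{enumerate}
\end{lemma}
\begin{proof}
First allow conflicts to overlap. For $g=2$, join in series one bundle of three parallel edges per clause. The edges represent literals, and the conflicts are the complementary pairs.

To double $g$, replace every edge by a copy of this base graph. From each old conflict, form new ones in all possible ways by choosing a base conflict in the copy of each of its edges and taking the union. Both properties are preserved, and the graph remains series-parallel. Finally, subdivide the edges so that each conflict has its own piece of each of its edges.
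\end{proof}

\begin{theorem}[No approximation below the threshold]\label{thm:hard}
Fix $\beta\ge0$ and an integer $R\ge1$. It is NP-hard to distinguish instances with $\opt=1$ from instances in which every plan that is $k$-connected at range $R$ has value $0$. This holds under Assumption~\ref{ass:start}, with $f$ the coverage of one target and $D\le8R$, in each of these settings:
\begin{enumerate}
\item[(i)] $d\ge3$ and $\Delta\le C_dR^{d/(d-1)}$, where $C_d$ depends only on $d$;
\item[(ii)] $d=2$ and $\Delta$ is unrestricted.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:kz} with $4R\le g<8R$.

\emph{Drawing the graph.} We construct a subgraph $\Gamma$ of the lattice $\mathbb Z^d$, with vertices $\sigma,\tau$ and conflicts made of lattice edges, that has the same two properties as $G_0$.

Let $d\ge3$. A \emph{column} is a line parallel to the first axis whose other coordinates are all even. Give each vertex and each edge of $G_0$ its own column, within a box of polynomial size. Place the $g$ columns of a conflict within distance $O_d(g^{1/(d-1)})$ of one another. Number the edges $1,\dots,n$, and call the first coordinate the height.

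Represent a vertex by its \emph{post}, the part of its column between heights $-n$ and $n$. Route edge $i=uv$ from the post of $u$ to the column of $i$ at height $-i$, then up that column to height $i$, and then to the post of $v$ at height $i$. The two level parts can avoid all other columns, because the points of $\mathbb Z^{d-1}$ with an odd coordinate form a connected set when $d-1\ge2$. The routes are therefore internally disjoint.

In its conflict, represent edge $i$ by the lattice edge between heights $0$ and $1$ on its column. Let $\sigma$ and $\tau$ be the tops of the posts of $a$ and $b$. A $\sigma$--$\tau$ path traverses the whole routes of an $a$--$b$ walk, so both properties carry over.

For $d=2$, split the vertices of $G_0$ into paths of new edges to obtain a planar graph of maximum degree three. Subdivide parallel edges and take an orthogonal grid drawing of polynomial size~\cite{tt}. Represent each conflict edge by one lattice edge of its route, and let $\sigma,\tau$ be images of $a,b$.

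\emph{The robots.} Scale $\Gamma$ by $4R$, and call its scaled vertices \emph{nodes} and its scaled edges \emph{links}. For each conflict and each $i\in\{1,\dots,4R-1\}$, create $k$ robots. Each may stay or move to the $i$th interior integer point of any one link of the conflict. For every other integer point of $\Gamma$, create $k$ robots that may stay or move to that point. Thus $D=g+1\le8R$. Let $f(S)=1$ if a trajectory of $S$ ends at $\tau$, and $f(S)=0$ otherwise.

It remains to place the starting points, which lie in a \emph{home set}. For $d=2$, the home set is $\{\sigma\}$. For $d\ge3$, take the grid of all lattice edges of $(4R\mathbb Z)^d$, translate it by $(2R,\dots,2R)$, and restrict it to a box around $\Gamma$. Join $\sigma$ to this grid by a \emph{bridge} that advances $2R$ along each axis in turn, beginning with the first. The home set consists of the integer points of the grid and the bridge.

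Put $k+1$ stationary robots at each home point, and start every other robot at a home point nearest to one of its destinations. Assumption~\ref{ass:start} holds. For $d\ge3$ we have $\Delta=O_d(Rg^{1/(d-1)})=O_d(R^{d/(d-1)})$.

We claim that a point of $\Gamma$ within $R$ of the home set is within $R$ of $\sigma$. This is clear for $d=2$, so let $d\ge3$. A point of $\Gamma$ has $d-1$ coordinates congruent to $0$ modulo $4R$, and a point of the translated grid has $d-1$ coordinates congruent to $2R$. These two sets of coordinates intersect, so the points are at least $2R$ apart. No point of $\Gamma$ is higher than $\sigma$. Hence only the first leg of the bridge can come within $R$ of such a point, and $\sigma$ is the nearest point of that leg. This proves the claim.

\emph{Satisfiable formulas.} Take a $\sigma$--$\tau$ path with at most one link in each conflict. Send $k$ robots to each of its integer points, and let the others stay. The occupied points are connected by unit steps and each holds at least $k$ robots. The plan is therefore feasible and has $F=1$.

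\emph{Unsatisfiable formulas.} Suppose a plan is $k$-connected at range $R$ and has a robot at $\tau$. Say that a point of a link is in its \emph{middle} if it is more than $R$ from both ends. Such a point is more than $R$ from every other link and from the home set. Also, points within $R$ of different nodes are more than $R$ apart.

Follow a communication path from $\tau$ until it first reaches the home set. The last robot before that is within $R$ of $\sigma$. The path can pass from the vicinity of one node to that of another only through the middle of a link joining them. So the links with a robot in the middle contain a $\sigma$--$\tau$ path, and hence a whole conflict.

A robot in the middle of a link has at least $k$ neighbors, all in the interior of that link. The interiors of the conflict's links thus hold at least $g(k+1)$ robots. But only $k(4R-1)<g(k+1)$ robots can reach them, a contradiction.
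\end{proof}

\begin{remark}[Curvature and $\rho$]\label{rem:rho}
Let $f(S)$ instead be $2^{-N}|S|/N$ plus the number of trajectories of $S$ that end at $\tau$. This objective has curvature zero and positive singleton values, and the gap becomes $1$ versus $2^{-N}$. So for $d\ge3$, even with $D$ and $\Delta$ bounded, no polynomial-time planner has an inverse-polynomial guarantee at the nominal range unless P${}={}$NP.

We do not use the bound of~\cite[Thm.~1]{hwang}, which needs a correction even when $\rho=1$. Take $\beta=0$ and two robots that are always in range. The first can observe either ten targets $X$ together with one more, or ten other targets. The second can observe only $X$. Greedy obtains $11$, which is less than the stated bound $(1-1/e)\cdot20$.
\end{remark}

\section{Methodology and Theoretical Analysis}

We first confine the robots to regions in which a relay network can be staffed. We then optimize without regard to connectivity. Finally, we divert robots of small total value to act as relays.

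\subsection{The Algorithm}

Fix an integer $s\ge1$ and tile space by half-open cubes of side $s$, called \emph{cells}. The number of \emph{steps} between two cells is the $\ell_\infty$ distance between their indices. Cells one step apart are adjacent. Put $m=\lceil\Delta/s\rceil$, so that every endpoint of a robot is within $m$ steps of its starting cell.

We use constants $J\ge1$ and $\ell_0\ge3^d$ that depend only on $d$. The values $J=1$ and $\ell_0=3^d$ suffice until Section~\ref{sec:dense}.

\begin{definition}[Staffing]
A robot \emph{serves} a cell if one of its endpoints is within $J$ steps of that cell. A \emph{staffing} of a set of cells assigns to each cell a \emph{crew} of $ks$ distinct robots that serve it. Its \emph{load} is the largest number of crews containing one robot. A set of cells is \emph{light} if it has a staffing of load at most $\ell_0$.
\end{definition}

Subsets of light sets are light. A staffing of minimum load can be found by maximum-flow computations.

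\begin{definition}[Catalog]
A \emph{catalog} partitions the robots into \emph{squads} and gives each squad a nonempty list of \emph{patterns}. A pattern is a region containing at least one endpoint of every robot of the squad. A plan is \emph{$t$-admissible} if the endpoints of each squad lie in the union of at most $t$ of its patterns.
\end{definition}

In the constructions below we discard regions that miss some robot of the squad, and catalogs in which a squad has no pattern. Algorithm~\ref{alg} gives the whole procedure. Its constant $C$ depends only on $d$.

\begin{algorithm}[t]
\caption{ANCHOR-RELAY}\label{alg}
\begin{algorithmic}[1]
\State $\eta\gets\varepsilon/8$;\ $t\gets\lceil1/\eta\rceil$;\ $s\gets\lceil C\eta^{-2}\Lambda\rceil$
\Statex \textit{Stage S1: catalogs}
\State List the ball catalogs (Lemma~\ref{lem:coarse})
\If{$D\le\Delta^{1-1/d}$}
\State Add the component catalogs (Lemma~\ref{lem:coarse})
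\Else
\State Add the anchored catalogs (Lemma~\ref{lem:anchor})
\EndIf
\Statex \textit{Stages S2 and S3: greedy selection and relays}
\For{each catalog}
\State Find a $t$-admissible plan (Proposition~\ref{prop:greedy})
\State Unless the catalog is a ball, add relays (Proposition~\ref{prop:relay})
\EndFor
\State \Return the resulting plan with the largest $F$
\end{algorithmic}
\end{algorithm}

\subsection{Connectivity and Survivability}

Let $U(S)$ be the set of cells that contain endpoints of a plan $S$. Call $S$ \emph{spread} if two of its endpoints are more than $2s$ apart.

\begin{lemma}[Feasible plans are thick]\label{lem:thick}
If $S$ is feasible, then $U(S)$ is connected. If $S$ is also spread, then for every $c\in U(S)$ at least $ks$ robots end within one step of $c$. In that case $U(S)$ is light.
\end{lemma}
\begin{proof}
Robots at distance at most $1$ lie in equal or adjacent cells, so $U(S)$ is connected. If $S$ is spread and $p\in c$ is an endpoint, some endpoint $p'$ is more than $s$ from $p$. For each $i=1,\dots,s$, the robots at distance in $(i-1,i]$ from $p$ separate $p$ from $p'$, so there are at least $k$ of them. These $ks$ robots end within one step of $c$. Each robot ends within one step of only $3^d$ cells.
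\end{proof}

Diverting a single robot can reduce $F$ to zero. The next lemma identifies a small set of robots that must be left alone.

\begin{lemma}[Protected set]\label{lem:protect}
Given a plan $S$ and an integer $q>\beta$, one can find in polynomial time a set $Q\subseteq S$ with $|Q|\le q$, a number $\lambda\ge0$, and weights $w_e\in[0,\lambda]$ on $S\setminus Q$ such that
\begin{equation}\label{eq:size}
(q-\beta)\lambda\le F(S),\qquad w(S\setminus Q)\le F(S)+\beta\lambda,
\end{equation}
and, for all $B\subseteq Q$ and $Y\subseteq S\setminus Q$,
\begin{equation}\label{eq:loss}
f(S\setminus(B\cup Y))\ge f(S\setminus B)-w(Y).
\end{equation}
\end{lemma}
\begin{proof}
If $|S|\le q$, take $Q=S$ and $\lambda=0$. Otherwise let $w$ be Fujishige's lexicographically optimal base of $f$ on $S$~\cite{fujishige}. This is a nonnegative vector, computable in polynomial time, with $w(Y)\le f(Y)$ for all $Y\subseteq S$ and with equality on every set $\{e:w_e\le\theta\}$.

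Let $\lambda$ be the $(q+1)$st largest weight, $Q=\{e:w_e>\lambda\}$, and $X=S\setminus Q$. After any $\beta$ deletions, the remaining weight is at least $(q-\beta)\lambda$ and at least $w(X)-\beta\lambda$. This gives~\eqref{eq:size}. By submodularity and $f(X)=w(X)$,
\[
f(S\setminus B)-f(S\setminus(B\cup Y))\le f(X)-f(X\setminus Y)\le w(Y).\qedhere
\]
\end{proof}

\begin{proposition}[Relays]\label{prop:relay}
Let $0<\eta\le1/2$. Let $U$ be a connected set of cells with a staffing of load at most $\ell$, and suppose $s\ge4\ell/\eta$. Any plan $A$ with $U(A)\subseteq U$ can be turned in polynomial time into a plan $A'$ that is $k$-connected at range $(2J+2)\sqrt d\,s$ and has $F(A')\ge(1-2\eta)F(A)$.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:protect} to $A$ with $q=\beta+\lceil k/\eta\rceil\le ks/2$. Then $\beta\lambda\le\eta F(A)$ and $w(A\setminus Q)\le2F(A)$. We identify each robot with its trajectory in $A$.

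Every crew has at least $ks/2$ robots outside $Q$. Let each cell spread a demand of $k$ evenly over those robots. A robot receives total demand at most $2\ell/s\le\eta/2$, so this fractional assignment has $w$-cost at most $\eta F(A)$. By integrality of minimum-cost flow, we can give each cell $k$ \emph{relays} from its crew, outside $Q$ and distinct for different cells, so that the set $Y$ of all relays has $w(Y)\le\eta F(A)$.

Send each relay to an endpoint within $J$ steps of its cell, and call the new plan $A'$. For $|B|\le\beta$, inequality~\eqref{eq:loss} gives
\[
f(A\setminus(B\cup Y))\ge f(A\setminus(B\cap Q))-w(Y)-\beta\lambda .
\]
Hence $F(A')\ge F(A\setminus Y)\ge(1-2\eta)F(A)$.

After $\beta$ failures, every cell of $U$ still has a relay. Relays of equal or adjacent cells are at most $2J+1$ steps apart, so they are in range. Every other robot is in range of the relays of its own cell. Since $U$ is connected, so are the survivors.
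\end{proof}

\subsection{Catalogs}

\begin{lemma}[Ball and component catalogs]\label{lem:coarse}
In polynomial time one can list at most $2D$ catalogs, each with one squad and one pattern, such that every feasible plan is $1$-admissible for one of them. Each pattern is either a ball of radius $2s$ or a connected set of cells with a staffing of load $O_d(\min\{D,m^d\})$. The balls cover all plans that are not spread.
\end{lemma}
\begin{proof}
Fix one robot, and take the balls of radius $2s$ about its endpoints. A plan that is not spread lies in one of them.

Next, consider all cells served by at least $ks$ robots, and take the components of this set that contain an endpoint of the fixed robot. By Lemma~\ref{lem:thick}, every spread feasible plan lies in one of these components. A robot serves at most $(2J+1)^dD$ cells and at most $(2m+2J+1)^d$ cells, which bounds the load.
\end{proof}

A plan inside one of the balls is a clique at range $4s$, so it needs no relays.

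We now reduce the load from a volume $m^d$ to a surface area $m^{d-1}$. Group the cells into cubical \emph{blocks} of $m^d$ cells, and measure steps between blocks as for cells. The robots that start in a block form its squad. Their endpoints lie in blocks at most one step away.

An \emph{anchor} is a nonempty connected set $Z$ of cells that has a staffing. In the \emph{anchored catalog} of $Z$, the patterns of the squad of block $b$ are the light sets $W$ such that
\begin{itemize}
\item $W$ lies in the blocks within $J$ steps of $b$, and
\item every component of $W$ meets $Z$.
\end{itemize}
A squad has $2^{O_d(m^d)}$ patterns, which can be enumerated.

Suppose $Z$ has a staffing of load $\ell_Z$, and choose $t$ patterns for each squad. Their union with $Z$ is connected. A robot serves cells only in blocks within $J+1$ steps of its own, so it is involved in the patterns of only $O_d(1)$ squads. The union therefore has a staffing of load
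\begin{equation}\label{eq:load}
\ell\le\ell_Z+O_d(t).
\end{equation}

\begin{lemma}[Anchors]\label{lem:anchor}
In time $2^{O_d(m^d)}(ND)^{O(1)}$ one can list polynomially many anchors, each with a staffing of load $O_d(m^{d-1})$, such that every spread feasible plan is $1$-admissible for the catalog of one of them.
\end{lemma}
\begin{proof}
Borrowing a term from Arora~\cite{arora}, call a cell a \emph{portal} if it is adjacent to a cell of another block. A block has at most $2dm^{d-1}$ portals.

In each block, join two portals by an auxiliary edge if some connected light subset of the block contains both. Choose a spanning forest of this auxiliary graph, and choose one witnessing subset for each forest edge. The \emph{skeleton} is the union, over all blocks, of these witnesses and of all portals that are light as single cells.

Within one block the skeleton is a union of at most $4dm^{d-1}$ light sets. A robot serves cells in $O_d(1)$ blocks, so the skeleton has a staffing of load $O_d(m^{d-1})$. Our anchors are the components of the skeleton and the light single cells.

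Let $S$ be spread and feasible, so that $U=U(S)$ is connected and light. All portals of $U$ belong to the skeleton. We claim that they lie in one component of it. Take a path in $U$ between two portals and cut it at every portal. Each piece is either a single step between portals of different blocks, or a path inside one block. In the second case the piece is a connected light set. Its ends are then joined by an auxiliary edge, hence by a path in the forest, and hence by a chain of witnesses. This proves the claim.

If $U$ has a portal, let $Z$ be this component. For a block $b$, let $W$ be the part of $U$ in the blocks within one step of $b$. Then $W$ is light and contains the endpoints of the squad of $b$. A component of $W$ without a portal would contain all its neighbors in $U$, and so would equal $U$, which is impossible. Thus every component of $W$ meets $Z$, and $W$ is a pattern.

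If $U$ has no portal, it lies in one block. Let $Z$ be any one of its cells. Then $U$ is a pattern for every nonempty squad.
\end{proof}

\subsection{A Greedy Bound for Catalogs}

The choice of a pattern couples all robots of a squad, so the admissible plans are not the bases of a matroid. We recover the matroid ratio by allowing $t$ patterns per squad. It is important that $t$ not depend on $\beta$, since it enters the load~\eqref{eq:load}.

We use the following result of Chekuri et al.~\cite[Thm.~1.4]{cvz}. Let $h$ be monotone submodular with $h(\emptyset)=0$ and marginals in $[0,1]$. Let $x$ lie in the base polytope of a matroid, and let $\mu_0$ be the expected value of $h$ when each element $e$ is included independently with probability $x_e$. Randomized swap rounding, which does not depend on $h$, returns a base $X$ in the support of $x$ with
\begin{equation}\label{eq:cvz}
\Pr[h(X)\le(1-\delta)\mu_0]\le e^{-\mu_0\delta^2/8}\qquad(\delta>0).
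\end{equation}

\begin{proposition}[Greedy bound]\label{prop:greedy}
Fix $\beta$ and $0<\eta\le1/8$, and let $t=\lceil1/\eta\rceil$. Consider a catalog with at most $p$ patterns per squad, and let $S^\star$ be its best $1$-admissible plan. A randomized algorithm running in time $(NDp)^{O_{\beta,\eta}(1)}$ returns a $t$-admissible plan $A$ such that, with probability at least $1/2$,
\[
F(A)\ge(1-1/e-6\eta)F(S^\star).
\]
\end{proposition}
\begin{proof}
To \emph{guess} a quantity means to branch over its possible values. Since $\beta$ is fixed, we can evaluate $F$ and return the best $t$-admissible plan found in any branch. It suffices to analyze the branch with correct guesses, and we may assume $F(S^\star)>0$.

If $v$ is the $k$th largest singleton value in $S^\star$, then $v\le F(S^\star)\le Nv$. We can therefore guess a scaling of $f$ for which $1\le F(S^\star)\le1+\eta$.

\emph{Step (i): objectives with small marginals.} Put $\lambda_0=2/(q-\beta)$, where the constant $q>\beta$ is so large that
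\begin{equation}\label{eq:q}
\beta\lambda_0\le\eta,\qquad (q+1)^\beta e^{-\eta^2/(8\lambda_0)}\le1/4 .
\end{equation}
Guess the set $Q$ that Lemma~\ref{lem:protect} gives for $S^\star$, and put $X^\star=S^\star\setminus Q$. The weights in that lemma are at most $\lambda_0$. For $B\subseteq Q$ with $|B|\le\beta$, and a set $X$ of trajectories of the robots outside $Q$, define
\[
h_B(X)=\min\Big\{1,\ \min_{Y\subseteq X}\big[f((Q\setminus B)\cup(X\setminus Y))+\lambda_0|Y|\big]\Big\}.
\]
There are $M\le(q+1)^\beta$ such functions. Each is a truncated convolution of a monotone submodular function with a modular one. It is therefore monotone and submodular, has marginals at most $\lambda_0$, and can be evaluated by submodular minimization~\cite{fujishige}. By~\eqref{eq:loss}, $h_B(X^\star)=1$ for every $B$. By definition,
\begin{equation}\label{eq:back}
F(Q\cup X)\ge\min_Bh_B(X)-\eta .
\end{equation}

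\emph{Step (ii): batches.} Put $\gamma=\eta^2/(10(t+2)M)$. Order the robots outside $Q$ squad by squad. Define the \emph{mass} of robot $r$ as $\sum_Bh_B(X^\star_r\mid X^\star_{<r})$, where subscripts restrict $X^\star$ to the indicated robots. The total mass is at most $M$.

Guess the squads that have mass above $\gamma^2$ or that meet $Q$. Guess their patterns in $S^\star$ and commit to these patterns. Also guess the robots of mass above $\gamma^2$ and their trajectories in $S^\star$. Fix those trajectories, include them in the argument of every $h_B$, and remove them from $X^\star$. We treat them as part of $Q$ in~\eqref{eq:back}. No mass increases. There are only constantly many guesses.

Each remaining robot of a committed squad is now a \emph{unit} with one pattern, and every other squad is a unit. All units have mass at most $\gamma^2$. Guess a division of the units into $L\le2M/\gamma^2+1$ consecutive \emph{batches}, each of mass at most $\gamma^2$.

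\emph{Step (iii): greedy selection in a batch.} We build plans $S_1,\dots,S_t$ for the remaining robots in $t$ phases, each plan using one pattern per unit. This is a discretized continuous greedy in the style of~\cite{bv}. For a set $S$, let $\tilde S$ keep each element independently with probability $1/t$. In phase $i$, let $\Xi=\tilde S_1\cup\dots\cup\tilde S_{i-1}$, with independent sampling, and define
\[
H_B(S)=\E\,h_B(\Xi\cup\tilde S).
\]
For now, suppose these expectations can be computed exactly.

Batch $l$ is processed with a nonnegative weight vector $\pi_l$, chosen in Step (iv). Write $h=\sum_B\pi_l(B)h_B$ and $H=\sum_B\pi_l(B)H_B$. Take the units of the batch in order, and let $S$ be the set built so far in this phase. For each pattern of the current unit $u$, let its robots choose in turn, within the pattern, a trajectory of largest marginal $H$-value. Keep the outcome of the best pattern.

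Let $I$ be the outcome for the pattern that $S^\star$ uses. Each robot could have chosen its trajectory in $X^\star_u$. By submodularity,
\begin{align*}
t\,H(I\mid S)&\ge\E\,h(X^\star_u\mid\Xi\cup\tilde S\cup\tilde I)\\
&\ge\E\,h(X^\star_u\mid\Xi\cup\tilde S)-H(I\mid S).
\end{align*}
So the gain at $u$ is at least $\E\,h(X^\star_u\mid\Xi\cup\tilde S)/(t+1)$.

Let $S^l$ be the set built after batch $l$, with $S^0=\emptyset$. Let $X^\star_l$ and $X^\star_{<l}$ be the parts of $X^\star$ in batch $l$ and in earlier batches. Define nonnegative vectors, indexed by $B$, by
\begin{align*}
g_l(B)&=H_B(S^l)-H_B(S^{l-1}),\\
y_l(B)&=\E\,h_B(X^\star_l\mid\Xi\cup\tilde S^l\cup X^\star_{<l}),
\end{align*}
and put $u_l=y_l-(t+1)g_l$. Summing the gains over the units of the batch and using submodularity gives
\begin{equation}\label{eq:half}
\pi_l\cdot u_l\le0 .
\end{equation}
Submodularity also gives $\|y_l\|_1\le\gamma^2$ and
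\begin{equation}\label{eq:y}
1-H_B(S^L)\le\sum_ly_l(B)\le1 .
\end{equation}
Moreover $\sum_lg_l(B)\le1$, so $\sum_l\|u_l\|_1\le(t+2)M$.

\emph{Step (iv): choosing the weights.} We use Blackwell's approachability argument~\cite{blackwell}. Let $z_l=u_1+\dots+u_l$, with $z_0=0$, and let $z_l^+$ be its coordinatewise positive part. By~\eqref{eq:y}, the entries of $z_l^+$ lie in $[0,1]$. Take $\pi_l$ to be $z_{l-1}^+$ rounded down to multiples of $\gamma$. This vector has constantly many possible values, so it can be guessed.

Put $\Phi_l=\|z_l^+\|_2^2$. At most $(t+1)M/\gamma$ batches have $(t+1)g_l(B)>\gamma$ for some $B$. For each of them, $z_l\le z_{l-1}+y_l$ gives $\Phi_l-\Phi_{l-1}\le2\|y_l\|_1\le2\gamma^2$. Every other batch has $\|u_l\|_\infty\le\gamma$, and~\eqref{eq:half} gives
\[
\Phi_l-\Phi_{l-1}\le2z_{l-1}^+\cdot u_l+\|u_l\|_2^2\le3\gamma\|u_l\|_1 .
\]
Hence $\Phi_L\le5\gamma(t+2)M=\eta^2/2$.

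In fact we estimate each $H_B$ by sampling. Errors of size $\delta$ add $O(tMN\delta)$ to the right side of~\eqref{eq:half}. The values lie in $[0,1]$, so polynomially many samples make all errors small enough that $\Phi_L\le\eta^2$, with probability at least $3/4$ over the entire run.

Thus $z_L(B)\le\eta$ for every $B$. Set $S_i=S^L$ and $v_i=H_B(S_i)$, and let $v_0=h_B(\emptyset)$. In phase $i$ we have $H_B(\emptyset)=v_{i-1}$, so~\eqref{eq:y} yields
\[
(t+1)(v_i-v_{i-1})\ge1-\eta-v_i .
\]
Solving this recurrence gives
\[
v_t\ge1-\eta-\Big(\frac{t+1}{t+2}\Big)^t\ge1-\frac1e-3\eta .
\]

\emph{Step (v): rounding.} The point $x=\frac1t\sum_i\mathbf 1_{S_i}$ lies in the base polytope of the one-trajectory-per-robot matroid. The set $\tilde S_1\cup\dots\cup\tilde S_t$ contains elements independently, each with probability at most $x_e$. So the expected value of $h_B$ under $x$ is at least $v_t$.

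Round $x$ to a base $X$, and apply~\eqref{eq:cvz} to $(h_B-h_B(\emptyset))/\lambda_0$. The probability that $h_B(X)<v_t-\eta$ is at most $e^{-\eta^2/(8\lambda_0)}$. By~\eqref{eq:q}, with probability at least $3/4$ this happens for no $B$. Then~\eqref{eq:back} gives value at least $1-1/e-5\eta$, which is at least $(1-1/e-6\eta)F(S^\star)$. The plan is $t$-admissible because $X\subseteq S_1\cup\dots\cup S_t$.
\end{proof}

\subsection{Main Theorem}

\begin{theorem}[Optimal ratio above the threshold]\label{thm:main}
Fix $d\ge2$, $\beta\ge0$ and $\varepsilon\in(0,1)$, and let $\Lambda=\min\{D,\Delta^{1-1/d}\}$. Algorithm~\ref{alg} returns a plan $A$ that is $(\beta{+}1)$-connected at range $O_d(\varepsilon^{-2}\Lambda)$. With probability at least $1/2$,
\[
F(A)\ge(1-1/e-\varepsilon)\,\opt .
\]
The constant in the range depends only on $d$. The running time is $2^{O(\Delta)}(ND)^{O(1)}$, with constants depending on $d$, $\beta$ and $\varepsilon$.
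\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:coarse} and~\ref{lem:anchor}, an optimal feasible plan is $1$-admissible for a listed catalog. For that catalog, Proposition~\ref{prop:greedy} gives value at least $(1-1/e-6\eta)\opt$ with probability at least $1/2$.

Plans from ball catalogs are cliques at range $4s$. Component catalogs are used when $\Lambda=D$, and they have load $O_d(\Lambda)$. Anchored catalogs are used when $\Lambda=\Delta^{1-1/d}$. Then $m\le2\Delta^{1/d}$, and by~\eqref{eq:load} the load is $O_d(m^{d-1}+t)=O_d(\Lambda/\eta)$.

For $C$ large enough, $s\ge4\ell/\eta$ holds in both cases. Proposition~\ref{prop:relay} then makes every plan $k$-connected at range $O_d(s)$ and loses a factor $1-2\eta$. The final ratio is at least $1-1/e-8\eta$. Anchored catalogs have $2^{O_d(m^d)}=2^{O_d(\Delta)}$ patterns per squad, which gives the running time.
\end{proof}

Repeating the algorithm and keeping the best plan raises the success probability. The ratio cannot be improved beyond $1-1/e$ for general $D$: with $\beta=0$ and all endpoints equal, the problem contains maximum coverage~\cite{feige}.

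\begin{corollary}[The threshold]\label{cor:threshold}
Suppose $\mathrm{NP}\ne\mathrm{RP}$, and fix $d\ge3$, $\beta$, $D$ and $\Delta$. Let $R^\star$ be the infimum of the ranges $R\ge1$ at which a randomized polynomial-time algorithm for Problem~\ref{prob} obtains positive value, with probability at least $1/2$, whenever $\opt>0$. Then
\[
R^\star=\Theta_d\big(\min\{D,\Delta^{1-1/d}\}\big),
\]
with or without Assumption~\ref{ass:start}. The constants do not depend on $\beta$.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:main} with $\varepsilon=1/10$. For the lower bound, choose $c_d$ so small that $R=\lfloor c_d\Lambda\rfloor$ satisfies $8R\le D$ and $C_dR^{d/(d-1)}\le\Delta$. If $R\ge1$, apply Theorem~\ref{thm:hard}, noting that a returned plan can be checked in polynomial time. Otherwise $R^\star\ge1>c_d\Lambda$.
\end{proof}

The lower bound holds for constant $\Delta$. It therefore also applies to algorithms that, like ours, take time exponential in $\Delta$.

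\section{Extensions}

\subsection{Any Number of Failures}

Proposition~\ref{prop:relay} runs in polynomial time for every $\beta$. At a somewhat larger range, it removes the connectivity constraint altogether.

\begin{theorem}[Transfer]\label{thm:transfer}
Let $\beta$ be part of the input, and let $\varepsilon\in(0,1)$. Suppose an algorithm maximizes $F$ within a factor $\alpha$, ignoring connectivity, whenever each robot is restricted to a nonempty subset of its trajectories. With at most $2D$ calls to it and polynomial additional time, one obtains at most $2D$ plans, all $(\beta{+}1)$-connected at range
\[
O_d\big(\varepsilon^{-1}\min\{D,\Delta^{d/(d+1)}\}\big).
\]
At least one of them has $F\ge(1-\varepsilon)\alpha\opt$.
\end{theorem}
\begin{proof}
Take $s=\lceil C\varepsilon^{-1}\min\{D,\Delta^{d/(d+1)}\}\rceil$. If the minimum is the second term, then $m^d=O_d(\Delta^{d/(d+1)})$. So for large $C$, the load in Lemma~\ref{lem:coarse} is at most $\varepsilon s/8$. Run the given algorithm on each of the at most $2D$ regions of that lemma. For the component regions, apply Proposition~\ref{prop:relay} with $\eta=\varepsilon/2$. One of the regions contains an optimal feasible plan.
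\end{proof}

For example, the guarantee of Zhou et al.~\cite{zhou} transfers in this way. We return a list because evaluating $F$ can be hard when $\beta$ is large. If the given algorithm certifies a lower bound on its value that meets its guarantee, that bound selects a plan from the list.

\subsection{Dense Candidate Sets}\label{sec:dense}

The robots of Theorem~\ref{thm:hard} can reach only a few scattered points. When they can reach their whole motion ball, the growth in $\Delta$ disappears.

\begin{theorem}[Constant range]\label{thm:dense}
Fix $d\ge2$, $\beta\ge0$ and $\varepsilon\in(0,1)$. Under Assumptions~\ref{ass:start} and~\ref{ass:dense}, the guarantee of Theorem~\ref{thm:main} can be obtained at range $O_d(\varepsilon^{-2})$, in time $2^{O(\Delta^d)}(ND)^{O(1)}$.
\end{theorem}
\begin{proof}
Take $s=\lceil C\eta^{-2}\rceil$. By the proof of Theorem~\ref{thm:main}, it suffices to establish Lemma~\ref{lem:anchor} with load $O_d(1)$. That lemma already does so if $m$ is below a constant depending on $d$. We may therefore assume that $m$ is large, so that $\Delta=r_{\rm move}$ and $\Delta\le ms\le2\Delta$. The constants written $O_d(\cdot)$ below do not depend on $J$ or $\ell_0$, which we choose large enough at the end.

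Our anchors are the light single cells and, if it is light, the set $U_0$ of starting cells. Let $S$ be spread and feasible, and let $U=U(S)$. Write $p_r$ for the endpoint of $r$ in $S$, and $K_c$ for the crew of $c\in U$ from Lemma~\ref{lem:thick}.

The set $U_0$ is connected and light. If the starting plan is spread, this is Lemma~\ref{lem:thick}. Otherwise $U_0$ has at most $3^d$ cells, all served by all $N\ge ks$ robots. If $|U|<m$, then $U$ is a pattern for every nonempty squad, with any one of its cells as anchor. So assume $|U|\ge m$.

\emph{Claim.} For every connected $\mathcal C\subseteq U$ with $m$ cells, there is a connected set of cells, its \emph{tether}, that meets both $\mathcal C$ and $U_0$ and lies within $O_d(m)$ steps of $\mathcal C$. The tether has a staffing of load $O_d(1)$ by robots of $\bigcup_{c\in\mathcal C}K_c$.

To prove the claim, walk around a spanning tree of $\mathcal C$. This gives a closed walk $c_1,\dots,c_n$ with $n=2(m-1)$ that visits each cell at most $3^d$ times. The starting points of the robots in these crews have diameter $O_d(\Delta)$. Split these robots into $\kappa=O_d(1)$ classes, each with starting points of diameter at most $\Delta/2$.

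For some class $\mathcal K$, the numbers $|K_{c_i}\cap\mathcal K|$ average at least $ks/\kappa$. Rotate the closed walk so that every prefix has at least this average. This is possible by starting just after a minimum of the centered partial sums. A robot belongs to $K_{c_i}$ for at most $9^d$ indices $i$. So, with $\kappa'=9^d\kappa$, the first $\kappa'j$ crews contain at least $jks$ distinct robots of $\mathcal K$. We can therefore choose disjoint groups $G_1,\dots,G_{n'}\subseteq\mathcal K$ of $ks$ robots each, where $n'=\lfloor n/\kappa'\rfloor$ and $G_j$ comes from the first $\kappa'j$ crews.

Let $p$ be a point of $c_1$, let $z$ be the starting point of a robot in $\mathcal K$, and put $a=2\kappa'\sqrt d$. Every $r\in G_j$ has $\|p_r-p\|\le ajs$. Define
\[
\theta_j=\min\{1,2ajs/\Delta\},\qquad y_j=(1-\theta_j)p+\theta_jz .
\]
For $r\in G_j$,
\[
\|y_j-x_r\|\le(1-\theta_j)(\Delta+ajs)+\theta_j\Delta/2\le\Delta .
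\]
By Assumption~\ref{ass:dense}, each robot of $G_j$ has an endpoint within distance $1$ of $y_j$.

Since $m$ is large, $n'\ge m/(2\kappa')$, so $y_{n'}=z$. Also $y_0=p$, and consecutive points $y_j$ are $O_d(s)$ apart. Let the tether consist of the cells that meet the segment from $p$ to $z$. Staff a cell that meets the segment from $y_{j-1}$ to $y_j$ with $G_j$. For large $J$ these robots serve the cell, and each group is used $O_d(1)$ times. This proves the claim.

Now take a maximal family of disjoint connected $m$-cell subsets of $U$, and let $U'$ be the union of $U$ and their tethers. A robot belongs to at most $3^d$ crews $K_c$, so it is used by at most $3^d$ tethers. Hence $U'$ is light for large $\ell_0$.

Every cell of $U$ lies in a connected $m$-cell subset of $U$, and that subset meets the family by maximality. So every cell of $U$ is joined to $U_0$ by a path in $U'$ that stays within $O_d(m)$ steps of it. For a block $b$, take the union of these paths over the cells of $U$ in the blocks within one step of $b$. For large $J$, this union is a pattern for the anchor $U_0$, and it contains the endpoints of the squad of $b$. Thus $S$ is $1$-admissible. Each squad has $2^{O_d(m^d)}\le2^{O_d(\Delta^d)}$ patterns, which gives the running time.
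\end{proof}

\section{Conclusion and Future Work}

In three or more dimensions, and for any fixed failure budget, resilient connected coordination becomes approximable at a range factor of order $\min\{D,\Delta^{1-1/d}\}$. Below that order no positive value can be guaranteed unless NP${}={}$RP. Above it, connectivity and failures cost only $\varepsilon$ in the approximation ratio.

Three questions remain. First, for arbitrary candidate sets in the plane we have the upper bound $O(\min\{D,\sqrt\Delta\})$, but a matching lower bound only in terms of $D$, because our construction for bounded motion uses a third dimension to separate relay chains. Second, we do not know whether the range of Theorem~\ref{thm:main} can be attained in time polynomial in $\Delta$. Third, our constants and our enumeration are far too large for deployment, and we report no experiments. A practical planner built on the relay step of Proposition~\ref{prop:relay} would be a natural next goal.

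\end{document}
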